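# A short convergence proof for an extragradient-like method for variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Huang, Ma and Liu that their extragradient-like method converges for every solvable variational inequality with a continuous pseudomonotone mapping on a closed convex subset of $R^n$. One local estimate replaces the residual comparison lemmas and the case distinction on the step sizes. It also shows that the line search is finite.

We then show that their further claim of $R$-linear convergence, under Lipschitz continuity and a local error bound, is false as stated. Under those additional hypotheses, a sequence that never reaches the solution set converges $R$-linearly if and only if the mapping vanishes at its limit.

**MSC:** 90C33; 65K10

**Keywords:** variational inequality problem; extragradient-like method; line search; global convergence; convergence rate

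## 1 Introduction

Let $K\subseteq R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuous. The variational inequality problem asks for a point $x^*\in K$ with

$$\langle F(x^*),y-x^*\rangle\ge 0,\quad \forall y\in K. \tag{1.1}$$

We write $K^*$ for the set of such points and $P_K$ for the Euclidean projection onto $K$.

Projection methods for (1.1) are built from the trial points

$$x(\alpha)=P_K[x-\alpha F(x)],\quad \alpha>0. \tag{1.2}$$

Korpelevich's extragradient method (see [1]) uses such a point as a predictor and follows it with a corrector step. Khobotov (see [2]) chose $\alpha$ adaptively. Iusem (see [3]), Sun (see [4]), Solodov-Svaiter (see [5]) and Tseng (see [6]) used line searches to treat mappings that are only continuous. Huang-Ma-Liu (see [7]) took as corrector direction a convex combination of the values of $F$ at the iterate and at the predictor. Their main result, Theorem 3.1 of [7], says that this method converges whenever $F$ is pseudomonotone on $K$ and $K^*$ is nonempty.

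The delicate step in such theorems is to show that a cluster point solves (1.1), because the step sizes may tend to zero. The customary argument, followed in [7], uses the monotonicity of $\|x-x(\alpha)\|/\alpha$ in $\alpha$, due to Gafni-Bertsekas (see [8]). It then separates two cases. If the step sizes stay away from zero, it compares the accepted step with the unit step. If they tend to zero, it studies a second sequence, formed by the last rejected trial points. Dang-Lan (see [9]) discuss the role of this monotonicity property and give conditions that replace it for non-Euclidean methods. The same two cases occur, for a different step size rule, in the recent work of Wang-Liu-Yang (see [10]).

Our proof needs no comparison of residuals, no sequence of rejected points and no case distinction. It rests on one estimate: if $x$ and $x(\alpha)$ both lie near a given point of $K\setminus K^*$, then

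$$\|x-x(\alpha)\|>c\alpha$$

for a fixed $c>0$. Applied to one fixed trial step, this bounds the accepted step from below. Applied to the accepted step, it excludes the given point as a cluster point. The only facts about $P_K$ that we quote are its variational characterization and its nonexpansiveness.

The general plan of showing that an algorithm makes uniform progress near a nonsolution is classical (see Polak [11]). The closest argument known to us is that of Olikier-Waldspurger (see [12], Section 5) for projected gradient descent with an Armijo test on an objective function. Our contribution to global convergence is the short form this plan takes for (1.1), in Lemma 3.2 and the proof of Theorem 3.1. The descent inequality, Lemma 3.1, is the one in [7], and we prove it in full.

Theorem 3.2 of [7] also claims $R$-linear convergence when, in addition, $F$ is Lipschitz continuous and a local error bound holds. This claim fails even for a strongly monotone affine mapping. We prove a corrected statement under the same hypotheses.

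Section 2 recalls the projection and the algorithm. Section 3 proves global convergence and then the corrected rate. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Preliminaries and algorithm

**Definition 2.1** The mapping $F$ is pseudomonotone on $K$ if, for all $x,y\in K$, the inequality $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

We use pseudomonotonicity only through its immediate consequence

$$\langle F(y),y-z\rangle\ge0,\quad \forall y\in K,\ z\in K^*. \tag{2.1}$$

**Lemma 2.1** (see [13], Chapters 3 and 4) *For $w\in R^n$ and $p\in K$, we have $p=P_K[w]$ if and only if $\langle w-p,y-p\rangle\le0$ for all $y\in K$. Moreover, $\|P_K[w]-P_K[w']\|\le\|w-w'\|$ for all $w,w'\in R^n$.*

For $x\in K$ and $p=x(\alpha)$, the lemma gives

$$\alpha\langle F(x),p-y\rangle\le\langle x-p,p-y\rangle,\quad \forall y\in K. \tag{2.2}$$

The choice $y=x$ yields

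$$\|x-p\|^2\le\alpha\langle F(x),x-p\rangle. \tag{2.3}$$

In particular $\|x-x(\alpha)\|\le\alpha\|F(x)\|$, and $x(\alpha)=x$ if $x\in K^*$.

**Algorithm 2.1** (Huang-Ma-Liu [7])

*Step 0 (Initialization)* Take $x^0\in R^n$, $l,\mu\in(0,1)$ and $\theta\in(0,1]$. Put $\gamma=\theta(1-\mu)$ and $k=0$.

*Step 1 (Predictor)* Say that $\alpha$ is *acceptable at* $x$ if

$$\alpha\|F(x)-F(x(\alpha))\|\le\mu\|x-x(\alpha)\|. \tag{2.4}$$

Let $\alpha_k$ be the largest of $1,l,l^2,\dots$ that is acceptable at $x^k$. Put $\bar x^k=x^k(\alpha_k)$ and $r_k=\|x^k-\bar x^k\|$.

*Step 2 (Corrector)* Put

$$d^k=\alpha_k\big[(1-\theta)F(x^k)+\theta F(\bar x^k)\big],\qquad \beta_k=\frac{\gamma r_k^2}{\|d^k\|^2},\qquad x^{k+1}=P_K[x^k-\beta_kd^k],$$

with $\beta_k=0$ if $d^k=0$. Increase $k$ by one and return to Step 1.

**Remark 2.1** In [7] the iteration is stopped once $\|x^{k+1}-x^k\|\le\epsilon$. The convergence theorems concern the infinite sequence, so we leave this test to Corollary 3.1. Since $x^k\in K$ for $k\ge1$, we take $k\ge1$ in all estimates of Sections 2 and 3.

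**Remark 2.2** By (2.4) and (2.3), $\|d^k-\alpha_kF(x^k)\|\le\mu r_k\le\mu\alpha_k\|F(x^k)\|$. Hence

$$(1-\mu)\alpha_k\|F(x^k)\|\le\|d^k\|\le2\|F(x^k)\|. \tag{2.5}$$

Thus $d^k=0$ forces $F(x^k)=0$ and $r_k=0$, so the identity $\beta_k\|d^k\|^2=\gamma r_k^2$ always holds.

## 3 Convergence analysis

Write $s_k=\beta_k\|d^k\|$. We begin with the descent inequality.

**Lemma 3.1** *If $F$ is pseudomonotone on $K$ and $z\in K^*$, then*

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-s_k^2. \tag{3.1}$$

*Proof* Apply (2.1) at $x^k$ and at $\bar x^k$, and then use (2.3) and (2.4):

$$\begin{aligned}
\langle d^k,x^k-z\rangle&\ge\theta\alpha_k\langle F(\bar x^k),x^k-\bar x^k\rangle\\
&\ge\theta\alpha_k\langle F(x^k),x^k-\bar x^k\rangle-\theta\alpha_k\|F(x^k)-F(\bar x^k)\|\,r_k\\
&\ge\gamma r_k^2=\beta_k\|d^k\|^2.
\end{aligned}$$

Therefore $\|x^{k+1}-z\|^2\le\|x^k-z-\beta_kd^k\|^2\le\|x^k-z\|^2-2s_k^2+s_k^2$. □

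The next lemma contains all that we need about the line search. It requires no monotonicity.

**Lemma 3.2** *Let $F$ be continuous on $K$ and let $u\in K\setminus K^*$. There are $c>0$ and an open ball $B$ centered at $u$ with the following property. Whenever $\alpha>0$ and both $x$ and $x(\alpha)$ lie in $B\cap K$, we have $\|x-x(\alpha)\|>c\alpha$, and $\alpha$ is acceptable at $x$.*

*Proof* Since $u\notin K^*$, there are $y\in K$ and $c>0$ with $\langle F(u),u-y\rangle>c\|u-y\|$. By continuity, we can choose $B$ so that

$$\langle F(x),p-y\rangle>c\|p-y\|\quad\text{and}\quad\|F(x)-F(p)\|\le\mu c,\qquad\forall x,p\in B\cap K.$$

For $p=x(\alpha)$, the first inequality and (2.2) give

$$c\alpha\|p-y\|<\alpha\langle F(x),p-y\rangle\le\|x-p\|\,\|p-y\|.$$

Hence $c\alpha<\|x-p\|$, and the second inequality now gives (2.4). □

**Theorem 3.1** *Let $F$ be continuous and pseudomonotone on $K$, and let $K^*$ be nonempty. Then the sequences of Algorithm 2.1 satisfy $\|x^k-\bar x^k\|\to0$, and $\{x^k\}$ converges to a point of $K^*$.*

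*Proof* By (3.1), $\{x^k\}$ is bounded and $s_k\to0$. By (2.5) and continuity, $\{d^k\}$ is bounded. Hence $\gamma r_k^2=s_k\|d^k\|\to0$, which is the first assertion.

Take a subsequence along which $x^k\to u\in K$, and hence also $\bar x^k\to u$. Suppose that $u\notin K^*$, and take $c$ and $B$ from Lemma 3.2. Fix $\alpha=l^m$ so small that $u(\alpha)\in B$. Along the subsequence $x^k(\alpha)\to u(\alpha)$, so the three points $x^k$, $x^k(\alpha)$ and $\bar x^k$ eventually lie in $B$.

For such $k$, the lemma applied to $\alpha$ shows that $\alpha$ is acceptable at $x^k$, so $\alpha_k\ge\alpha$. Applied to $\alpha_k$, it gives

$$r_k>c\alpha_k\ge c\alpha,$$

which contradicts $r_k\to0$.

Thus $u\in K^*$. By (3.1), $\|x^k-u\|$ is nonincreasing. It tends to zero along a subsequence, so $x^k\to u$. □

**Remark 3.1** The theorem in [7] presupposes that the line search is finite. This too follows from Lemma 3.2: at $x\in K\setminus K^*$, take $u=x$ to see that every small $\alpha$ is acceptable. At $x\in K^*$, both sides of (2.4) vanish. At a starting point $x^0\notin K$, the right side of (2.4) is at least $\mu\operatorname{dist}(x^0,K)>0$, while the left side tends to zero with $\alpha$.

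**Corollary 3.1** *Under the assumptions of Theorem 3.1, for each $\epsilon>0$ the test $\|x^{k+1}-x^k\|\le\epsilon$ is met after finitely many iterations.*

*Proof* The sequence $\{x^k\}$ converges. □

We turn to the rate. Conditions (a)-(c) below are those of Theorem 3.2 in [7]. If an iterate lies in $K^*$, the sequence is constant from then on, so we set that case aside.

**Theorem 3.2** *Suppose that*

(a) *$F$ is pseudomonotone on $K$ and $K^*\neq\emptyset$;*

(b) *$F$ is $L$-Lipschitz on $K$ for some $L>0$;*

(c) *there are $\tau>1$ and $\delta>0$ such that $\operatorname{dist}(x,K^*)\le\tau\|x-x(1)\|$ for all $x\in K$ with $\|x-x(1)\|\le\delta$.*

*Let $\{x^k\}$ be a sequence of Algorithm 2.1 with no term in $K^*$, and let $u$ be its limit.*

(i) *If $F(u)=0$, there is $q\in(0,1)$ such that $\|x^{k+1}-u\|\le q\|x^k-u\|$ for all large $k$.*

(ii) *If $F(u)\ne0$, there are $c_1,c_2>0$ such that $c_1/k\le\|x^k-u\|\le c_2/\sqrt k$ for all large $k$.*

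*In particular, the convergence is $R$-linear if and only if $F(u)=0$.*

*Proof* Put $\rho_k=\|x^k-u\|>0$. We write $a_k\asymp b_k$ if $a_k/b_k$ stays between two positive constants for large $k$. We first show that $r_k\asymp\rho_k$, by standard error bound and Fejér monotonicity arguments (see [13, 14]).

By (b), every $\alpha\le\mu/L$ is acceptable at $x^k$. Hence $\alpha_k\ge a:=\min\{1,l\mu/L\}$. By (2.2) and Lemma 2.1,

$$\bar x^k=P_K\big[\bar x^k+\alpha_k^{-1}(x^k-\bar x^k)-F(x^k)\big].$$

Nonexpansiveness then gives $\|\bar x^k-x^k(1)\|\le(\alpha_k^{-1}-1)r_k$, and so

$$\|x^k-x^k(1)\|\le r_k/\alpha_k\le r_k/a\to0.$$

For every $z\in K^*$, (3.1) gives $\|u-z\|\le\|x^k-z\|$, and hence $\rho_k\le2\|x^k-z\|$. Together with (c), this yields, for large $k$,

$$\rho_k\le2\operatorname{dist}(x^k,K^*)\le2\tau r_k/a.$$

Conversely, $u(\alpha_k)=u$ gives $\|\bar x^k-u\|\le(1+L)\rho_k$, so $r_k\le(2+L)\rho_k$. Thus $r_k\asymp\rho_k$, and by (2.5),

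$$s_k=\frac{\gamma r_k^2}{\|d^k\|}\asymp\frac{\rho_k^2}{\|F(x^k)\|}. \tag{3.2}$$

Also, by (3.1) and $\|x^{k+1}-x^k\|\le s_k$,

$$\rho_{k+1}^2\le\rho_k^2-s_k^2,\qquad\rho_{k+1}\ge\rho_k-s_k. \tag{3.3}$$

(i) If $F(u)=0$, then $\|F(x^k)\|\le L\rho_k$. By (3.2), there is $b\in(0,1)$ with $s_k\ge b\rho_k$ for large $k$. Now (3.3) gives the claim with $q=\sqrt{1-b^2}$.

(ii) If $F(u)\ne0$, then (3.2) gives $b,C>0$ with $b\rho_k^2\le s_k\le C\rho_k^2$ for large $k$. Once $C\rho_k\le1/2$, it follows from (3.3) that

$$\frac1{\rho_{k+1}^2}\ge\frac1{\rho_k^2(1-b^2\rho_k^2)}\ge\frac1{\rho_k^2}+b^2,\qquad
\frac1{\rho_{k+1}}\le\frac1{\rho_k(1-C\rho_k)}\le\frac1{\rho_k}+2C.$$

Summing these inequalities proves the two bounds. □

## 4 Examples

The following examples disprove Theorem 3.2 of [7] for every admissible choice of $l$, $\mu$ and $\theta$. They also show that both orders in Theorem 3.2(ii) occur. In both we take

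$$K=R\times[0,\infty),\qquad F(x_1,x_2)=(\mu x_1,\ 1+\mu x_2).$$

The mapping is affine, strongly monotone and $\mu$-Lipschitz, and $K^*=\{0\}$. For $x\in K$,

$$x-x(1)=\big(\mu x_1,\ \min\{x_2,1+\mu x_2\}\big),$$

which has norm at least $\mu\|x\|$. Thus (a)-(c) hold with $\tau=1/\mu$ and any $\delta>0$. The unit step is always acceptable, so $\alpha_k=1$.

**Example 4.1** Start from $x^0=(0,1)$. If $x^k=(0,t_k)$ with $0<t_k\le1$, then $\bar x^k=0$ and $d^k=(0,\,1+(1-\theta)\mu t_k)$. Hence $x^{k+1}=(0,t_{k+1})$, where

$$t_{k+1}=t_k-\frac{\gamma t_k^2}{1+(1-\theta)\mu t_k}\in(0,t_k).$$

By Theorem 3.1, $t_k\to0$. Therefore $t_{k+1}^{-1}-t_k^{-1}\to\gamma$, and $\|x^k\|\sim1/(\gamma k)$.

**Example 4.2** Start from $x^0=(1,0)$, and put $\nu=\mu(1-\theta\mu)$. If $x^k=(t_k,0)$ with $0<t_k\le1$, then $\bar x^k=((1-\mu)t_k,0)$ and $d^k=(\nu t_k,1)$. Hence $x^{k+1}=(t_{k+1},0)$, where

$$t_{k+1}=t_k-\frac{\gamma\mu^2\nu t_k^3}{1+\nu^2t_k^2}\in(0,t_k).$$

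Again $t_k\to0$. Therefore $t_{k+1}^{-2}-t_k^{-2}\to2\gamma\mu^2\nu$, and $\|x^k\|\sim(2\gamma\mu^2\nu k)^{-1/2}$.

The gap in [7] is in the last step of the proof of its Theorem 3.2. The contraction factor obtained there has the form $1-C\operatorname{dist}(x^k,K^*)^2$. This factor tends to one, so it gives no linear rate.

## 5 Conclusion

For a solvable problem with a continuous pseudomonotone mapping, the convergence of Algorithm 2.1 follows from the usual descent inequality and one local estimate used twice. Lemma 3.2 involves neither the corrector nor monotonicity. The same cluster point argument therefore applies to any method that has iterates in $K$, uses the line search of Step 1 and satisfies $\|x^k-\bar x^k\|\to0$. Under the additional hypotheses of Theorem 3.2, the method is linearly convergent exactly when $F$ vanishes at the limit.
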